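# REPEATED UPDATES ALONG SOLUTION PATHS OF COERCIVE NONSMOOTH EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equations involving a pointwise projection onto an interval are considered along a path of parameters. The three derivative-based updates of Griesse, Grund and Wachsmuth are applied repeatedly, with no corrector. For data with Lipschitz derivatives and a smoothing, coercive linearization, all three are shown to converge with order one in $L^\infty$, on arbitrary partitions of the path. Neither strict complementarity nor any regularity of the active sets is required, and one linear solve per step suffices. Examples show that the order is optimal, that coercivity cannot be replaced by Lipschitz stability, and that the smoothing property cannot be omitted.

## 1. Introduction

Griesse, Grund and Wachsmuth [9] studied the equation
$$u=\Pi\big(g(\theta)-G(\theta)u\big),\tag{1.1}$$
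where $\Pi$ is the pointwise projection onto an interval $[a,b]$ and $G(\theta)$ is a monotone smoothing operator. The main example is the optimality system of a control-constrained optimal control problem. Given the solution $u_0$ and the adjoint variable $\phi_0=g(\theta_0)-G(\theta_0)u_0$ at a reference parameter $\theta_0$, they approximate $u[\theta]$ by
$$\mathcal C_1=u_0+u'[\theta_0](\theta-\theta_0),\qquad \mathcal C_2=\Pi\,\mathcal C_1,\qquad \mathcal C_3=\Pi\big(\phi_0+\phi'[\theta_0](\theta-\theta_0)\big),$$
where primes denote Bouligand derivatives. All three errors are $o(\|\theta-\theta_0\|)$ in $L^p$ for $p<\infty$, and only for $\mathcal C_3$ does this extend to $L^\infty$.

We ask whether these updates can be *repeated*. Suppose that a large perturbation is cut into steps of length at most $h$, that each update starts from the output of the previous one, and that (1.1) is never solved again. Does the result converge as $h\to0$, and how fast?

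The one-step estimates do not decide this, since they are not uniform in $\theta_0$. Adding up norms of local errors is not enough either. For $G=0$, $[a,b]=[0,\infty]$ and $g=\theta-x$ with $\theta,x\in(0,1)$, every step of $\mathcal C_1$ or $\mathcal C_2$ commits an $L^\infty$ error equal to its length. Moreover, the derivative is evaluated at inexact points, on which it depends discontinuously. The iterates might therefore chatter between active sets and drift away from the solution.

Our main result, Theorem 6.1, is that **all three repeated updates have global error $O(h)$ in $L^\infty$**. It also covers equations which are nonlinear in $u$. We assume Lipschitz continuous derivatives of the data, a smoothing property of the linearization and of its adjoint, and coercivity outside the strongly active set. The set on which strict complementarity fails is arbitrary and may have positive measure. For (1.1) with a fixed operator $G$, the result takes a uniform form: $N$ equal steps from $g_0$ to $g_1$ leave an error of at most $c\,\|g_1-g_0\|_\infty/N$, where $c$ depends only on $G$.

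Differentiability of solution maps is now known for very general variational inequalities, see [3], but such results concern a single reference point. The path-following methods closest to ours are finite-dimensional and use a corrector. The Euler–Newton method of [7] attains order four by solving two linearized variational inequalities, with the original constraints, in each step. For (1.1), each of these is as hard as the problem itself. In [11], a Bouligand predictor is followed by Josephy–Newton iterations, and [12] combines a semismooth predictor and corrector. Our scheme is Euler's method for a discontinuous differential equation. The error estimates for such equations in [6, 13] rest on one-sided Lipschitz conditions, which fail here already for one scalar unknown. We are not aware of an earlier convergence result for the uncorrected scheme under our assumptions.

The paper is organized as follows. Section 2 contains the assumptions and the algorithm. In Section 3 we show that averages of inverse linearizations are invertible, which is what excludes chattering. Section 4 bounds second differences of exact solutions, by adapting arguments of Veselý and Zajíček [15]. In Section 5 these two facts are combined over many time scales to bound the accumulated remainders of the projection. The error estimates follow in Section 6. Section 7 shows their sharpness, and Section 8 gives applications.

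The letter $c$ stands for positive constants which may change from line to line and never depend on the partition.

## 2. Problem Setting

Let $(D,\mu)$ be a finite measure space, normalized by $\mu(D)=1$. Finite sets are allowed. We write $\|\cdot\|_p$ for the norm of $L^p=L^p(D)$, $\|\cdot\|_{p\to r}$ for operator norms, and $\langle\cdot,\cdot\rangle$ for the scalar product of $L^2$. The bounds $a,b:D\to[-\infty,\infty]$ are measurable, with $a\le u_\infty\le b$ for some $u_\infty\in L^\infty$.

Fix $q\in(1,\infty)$ and $q'=q/(q-1)$. Let $\mathcal G$ be the space of linear operators with
$$\|G\|_{\mathcal G}:=\|G\|_{1\to q'}+\|G\|_{q\to\infty}<\infty .$$
By the Riesz–Thorin theorem,
$$\|G\|_{p\to r}\le c\,\|G\|_{\mathcal G}\quad\text{for } 1\le p\le\infty,\quad 1/r=\max\{1/p-1/q,\,0\}.\tag{2.1}$$

**Definition 2.1.** *Let $0<\nu\le1$ and let $E\subset D$ be measurable. We call $G\in\mathcal G$ $\nu$-coercive on $E$ if $\langle v+Gv,v\rangle\ge\nu\|v\|_2^2$ for all $v\in L^2$ vanishing outside $E$.*

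**Definition 2.2.** *A slope at $\phi\in L^\infty$ is a measurable function $\chi$ with $1_{\{a<\phi<b\}}\le\chi\le1_{\{a\le\phi\le b\}}$.*

For $t\in[0,1]$ we consider the equation $u=\Pi\Phi(t,u)$ in its adjoint form
$$\phi=\Phi(t,\Pi\phi),\qquad u=\Pi\phi .\tag{2.2}$$
Our assumptions are the following.

**(A1)** The map $\Phi:[0,1]\times L^\infty\to L^\infty$ is Fréchet differentiable. The derivatives $f:=\Phi_t$ and $G:=-\Phi_u$ take values in $L^\infty$ and $\mathcal G$, respectively, and are Lipschitz continuous on bounded sets in these norms.

**(A2)** The map $t\mapsto\phi[t]\in L^\infty$ is a continuous branch of solutions of (2.2). We put $u[t]=\Pi\phi[t]$.

**(A3)** There are $\nu,\tau>0$ such that, for every $t$, the operator $G(t,u[t])$ is $\nu$-coercive on $E_t:=\{a-\tau\le\phi[t]\le b+\tau\}$.

**Remark 2.3.** Equation (1.1) along a path $\theta(t)$ corresponds to $\Phi(t,u)=g(\theta(t))-G(\theta(t))u$. In the setting of [9], (A2) and (A3) hold automatically. Assumption (A1) asks for more than [9] in two respects: a Lipschitz derivative in $t$, and the bound from $L^1$ to $L^{q'}$. For self-adjoint $G$, as in optimal control, the latter follows by duality from the bound from $L^q$ to $L^\infty$.

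---

**Algorithm 1** Repeated updates.

1. Choose $0=t_0<\dots<t_N=1$ and $\phi_0\in L^\infty$. Put $h_n=t_{n+1}-t_n$, $h=\max_n h_n$, and $u_0^1=u_0^2=u_0^3=\Pi\phi_0$.
2. For $n=0,\dots,N-1$, put $f_n=f(t_n,\Pi\phi_n)$ and $G_n=G(t_n,\Pi\phi_n)$. With a slope $\chi_n$ at $\phi_n$, compute
$$\psi_n+G_nv_n=f_n,\qquad v_n=\chi_n\psi_n,\qquad \phi_{n+1}=\phi_n+h_n\psi_n,\tag{2.3}$$
and set
$$u^1_{n+1}=u^1_n+h_nv_n,\qquad u^2_{n+1}=\Pi(u^2_n+h_nv_n),\qquad u^3_{n+1}=\Pi\phi_{n+1}.$$

---

The sequence $u^i_n$ is the repeated version of $\mathcal C_i$. In all three cases the derivative is taken at the propagated adjoint variable $\phi_n$. There are two natural ways to select the slope.

**(B)** Require $v_n=\Pi'(\phi_n;\psi_n)$. This is the derivative problem of [9, Theorem 5.2]. The directional derivative $\Pi'(\phi_n;\cdot)$ is the pointwise projection onto $\mathbb R$ where $a<\phi_n<b$, onto $\{0\}$ where $\phi_n\notin[a,b]$ or $a=b$, and onto a half-line elsewhere. Hence $v_n=\chi_n\psi_n$ for some slope $\chi_n$.

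**(L)** Prescribe any slope, for instance $1_{\{a<\phi_n<b\}}$. Then each step is one linear equation.

## 3. Stability of the Linearized Problems

In this section and the next, $G\in\mathcal G$ is a fixed operator which is $\nu$-coercive on $E$.

**Lemma 3.1.** *Let $\chi_1,\dots,\chi_m:D\to[0,1]$ be measurable and vanish outside $E$, and let $\lambda_k\ge0$ with $\sum\lambda_k=1$. Then the inverses*
$$A_k=(I+G\chi_k)^{-1}\qquad\text{and}\qquad \Big(\sum_k\lambda_kA_k\Big)^{-1}$$
*exist on every $L^p$, $1\le p\le\infty$. Their norms are bounded in terms of $q$, $\nu$ and $\|G\|_{\mathcal G}$ only.*

*Proof.* We start with $p=2$. Let $\psi+Gv=f$ with $v=\chi_k\psi$. Since $\psi v\ge v^2$, we have
$$\nu\|v\|_2^2\le\langle v+Gv,v\rangle\le\langle f,v\rangle,$$
and hence $\|\psi\|_2\le c\|f\|_2$. The same estimate holds for $sG$, $0\le s\le1$, so $A_k$ exists by the method of continuity.

Now put $\psi_k=A_kf$ and $v_k=\chi_k\psi_k$, and denote averages with weights $\lambda_k$ by a bar. Pointwise,
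$$\sum\lambda_k(\psi_k-\bar\psi)(v_k-\bar v)\ge\sum\lambda_kv_k^2-\bar\psi\bar v=\sum\lambda_k(v_k-\bar v)^2+\bar v^2-\bar\psi\bar v .$$
We integrate and use $\psi_k-\bar\psi=-G(v_k-\bar v)$ to obtain
$$\langle\bar\psi,\bar v\rangle-\|\bar v\|_2^2\ge\sum\lambda_k\big\langle(I+G)(v_k-\bar v),v_k-\bar v\big\rangle\ge0 .$$
Thus $\|\bar v\|_2\le\|\bar\psi\|_2$. Since $f=\bar\psi+G\bar v$, it follows that $\|f\|_2\le c\|\bar Af\|_2$. The method of continuity shows again that $\bar A$ is invertible on $L^2$.

To pass to other exponents, suppose that $B$ satisfies bounds of the form (2.1) and that $I-B$ is invertible on $L^2$. For an integer $l\ge q$, the operator $B^l$ maps $L^1$ to $L^\infty$. Therefore
$$(I-B)^{-1}=\sum_{i<2l}B^i+B^l(I-B)^{-1}B^l$$
defines a bounded inverse on every $L^p$. Apply this first to $B=-G\chi_k$, and then to $B=I-\bar A=G\sum\lambda_k\chi_kA_k$. ∎

We call $w\in L^\infty$ a *weight* if $w\ge1$ and $\|w\|_q\le2$, and we write $\|v\|_w=\int w|v|\,d\mu$.

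**Lemma 3.2.** *Let $a=b$ outside $E$. For each $y\in L^\infty$, the equation $u=\Pi(y-Gu)$ has a unique solution $U(y)\in L^\infty$. There is $c_0>0$, independent of $a$ and $b$, such that for all weights $w$ and all $u,y\in L^\infty$,*
$$c_0\|u-U(y)\|_w\le\|u-\Pi(y-Gu)\|_w .\tag{3.1}$$
*In particular, $U$ has Lipschitz constant $1/c_0$ with respect to $\|\cdot\|_w$.*

*Proof.* Differences of admissible functions vanish outside $E$. The equation is therefore a coercive variational inequality, and it has a unique solution in $L^2$ by the Lions–Stampacchia theorem [10]. The inequality $|\Pi\phi|\le|\phi|+|u_\infty|$ and repeated use of (2.1) show that this solution is bounded.

Let $d=u-U(y)$ and $R=u-\Pi(y-Gu)$. Then $R=d+\chi Gd$, where $\chi\in[0,1]$ is a difference quotient of $\Pi$ and vanishes outside $E$. Hence $d=R-\chi(I+G\chi)^{-1}GR$. Lemma 3.1 gives
$$\|d\|_w\le\|R\|_w+c\,\|w\|_q\|GR\|_{q'}\le c\,\|R\|_w .$$
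For the last claim, take $u=U(\tilde y)$ in (3.1). ∎

## 4. Second Differences of the Solution Map

We need the fact that $U$ is delta-convex in the sense of Veselý and Zajíček [15]. Their inverse mapping theorem is finite-dimensional. Duda [8] proved stability under finite-dimensional perturbations and showed that the theorem fails in $\ell^1$. We follow this line of argument, after choosing a weight for which $G$ is of finite rank up to a small operator. A full proof is given because we need global constants which do not depend on the bounds.

Write $\Delta_ez(y)=z(y+e)-2z(y)+z(y-e)$. A real function on a normed space is called *d.c.* here if it is a difference of two Lipschitz convex functions. The following is a form of the mixing lemma of [15].

**Lemma 4.1.** *Suppose that a Lipschitz function $z$ agrees at every point with one of the d.c. functions $z_1,\dots,z_m$. Then $z$ is d.c. The Lipschitz constants in its decomposition are bounded in terms of $m$ and the given Lipschitz constants.*

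*Proof.* After adding one Lipschitz convex function to $z$ and to all $z_j$, we may assume that the $z_j$ are convex. It suffices to show that
$$Z=z+\sum_{j<k}\max\{z_j,z_k\}$$
is convex. Fix $y$. For small $e$, continuity gives indices $j,k$ with
$$z(y+e)=z_j(y+e),\qquad z(y-e)=z_k(y-e),\qquad z_j(y)=z_k(y)=z(y).$$
If $j=k$, then $\Delta_ez(y)\ge0$. Otherwise,
$$\Delta_ez(y)+\Delta_e\max\{z_j,z_k\}(y)\ge\Delta_ez_j(y)+\Delta_ez_k(y)\ge0 .$$
In both cases $\Delta_eZ(y)\ge0$ for all small $e$. If $Z$ exceeded its chord on some segment, this inequality would fail at the last point where the excess is maximal. ∎

**Proposition 4.2.** *Let $a=b$ outside $E$. There is $c_*$, independent of $a$ and $b$, such that for every finite sequence $y_0,\dots,y_k\in L^\infty$ and $u_j=U(y_j)$,*
$$\sum_{j=1}^{k-1}\|u_{j+1}-2u_j+u_{j-1}\|_1\le c_*\Big(\max_j\|y_j-y_{j-1}\|_1+\sum_{j=1}^{k-1}\|y_{j+1}-2y_j+y_{j-1}\|_1\Big).$$

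*Proof.* *Choice of the weight.* Since $L^{q'}$ is reflexive, $Gv=\int v\kappa\,d\mu$ for a strongly measurable function $\kappa:D\to L^{q'}$ bounded by $M_0=\|G\|_{1\to q'}$, see [5, Chapter III]. Let $\varepsilon=c_0/4$. Egorov's theorem provides a set $D_0$ with $M_0\,\mu(D_0)^{1/q}\le\varepsilon$, and a simple function $\kappa_0$ which vanishes on $D_0$ and is $\varepsilon$-close to $\kappa$ elsewhere.

Then $w=1+(M_0/\varepsilon)1_{D_0}$ is a weight. The operator $Fv=\int v\kappa_0\,d\mu$ satisfies
$$\|(G-F)v\|_{q'}\le\varepsilon\|v\|_w,\qquad Fv=\sum_{i=1}^m\ell_i(v)\,e_i,\tag{4.1}$$
with $e_i\in L^{q'}$ and continuous functionals $\ell_i$ on $X:=(L^\infty,\|\cdot\|_w)$. The norm of $X$ is equivalent to $\|\cdot\|_1$.

*An exact penalty.* With $\phi=y-Gu$, put
$$\Lambda(y,u)=\|\phi-\Pi\phi\|_w+\|u-\Pi\phi\|_w=\int w\max\big\{u-\phi+2(\phi-b)_+,\ \phi-u+2(a-\phi)_+\big\}\,d\mu .$$
This function is convex and Lipschitz on $X\times X$. Let $\Lambda_0(y)=\Lambda(y,U(y))$. At $\phi=y-GU(y)$, the function $s_y=1_{\{\phi>b\}}-1_{\{\phi<a\}}$ is a pointwise subgradient of $|\phi-\Pi\phi|$. Define $p_y(d)=-\int ws_y\,Fd\;d\mu$. The subgradient inequality, (4.1) and (3.1) yield
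$$\Lambda(y,U(y)+d)\ge\Lambda_0(y)+p_y(d)+\tfrac{c_0}2\|d\|_w\qquad\text{for all }d\in X.\tag{4.2}$$
For $p\in X^*$, let $m_p(y)=\inf_u\{\Lambda(y,u)-p(u)\}$. By (4.2),
$$m_p(y)=\Lambda_0(y)-p(U(y))\qquad\text{whenever }\|p-p_y\|_{X^*}\le c_0/2 .\tag{4.3}$$
If $m_p$ is finite at one point, then it is finite, convex and Lipschitz on all of $X$.

The functionals $p_y$ lie in a bounded subset of the span of the $\ell_i$. Choose a maximal $c_0/4$-separated set $P$ among them. It is finite, and its size is bounded independently of $a$ and $b$. Let $\|\ell\|_{X^*}\le c_0/4$. By (4.3), the function $\ell\circ U$ agrees at every point with one of the d.c. functions $m_p-m_{p+\ell}$, $p\in P$. Lemma 4.1 and scaling give $\ell_i\circ U=z_i^+-z_i^-$ with Lipschitz convex functions $z_i^\pm$.

*A control function.* Take $d=\frac12\Delta_eU(y)$ in (4.2). By convexity of $\Lambda$, the left-hand side is at most $\frac12\big(\Lambda_0(y+e)+\Lambda_0(y-e)\big)$. Therefore
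$$\tfrac{c_0}2\|\Delta_eU(y)\|_w\le\Delta_e\Lambda_0(y)+c\sum_i|\Delta_e(\ell_i\circ U)(y)| .$$
It follows that $\|\Delta_eU(y)\|_1\le\Delta_eV(y)$, where
$$V=\frac2{c_0}\Big(\Lambda_0+c\sum_i(z_i^++z_i^-)\Big).$$
The Lipschitz constants of $U$ and $V$ are bounded independently of $a$ and $b$. We apply this inequality at the midpoint of $y_{j-1}$ and $y_{j+1}$, and then replace the midpoint by $y_j$. The result is
$$\|u_{j+1}-2u_j+u_{j-1}\|_1\le V(y_{j+1})-2V(y_j)+V(y_{j-1})+c\,\|y_{j+1}-2y_j+y_{j-1}\|_1 .$$
On summation, the terms in $V$ telescope to two first differences, and the claim follows. ∎

## 5. Accumulation of the Projection Remainders

The remainder of the projection in one step of (2.3) is
$$r_n:=\Pi\phi_{n+1}-\Pi\phi_n-h_nv_n .$$
Each $\|r_n\|_\infty$ can be of order $h$. We show that the pointwise sum of all $|r_n|$ is still of order $h$. First we note an elementary inequality.

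**Lemma 5.1.** *For $G_0,\dots,G_{N-1}\in\mathcal G$, finitely many $d_l\in L^\infty$, and arbitrary indices $n_l$,*
$$\Big\|\sum_l|G_{n_l}d_l|\Big\|_\infty\le\Big(\|G_0\|_{\mathcal G}+\sum_{n\ge1}\|G_n-G_{n-1}\|_{\mathcal G}\Big)\Big\|\sum_l|d_l|\Big\|_q .$$

*Proof.* The sum on the left is the pointwise maximum, over all signs $\epsilon_l=\pm1$, of
$$\sum_l\epsilon_lG_{n_l}d_l=G_0\sum_l\epsilon_ld_l+\sum_{n\ge1}(G_n-G_{n-1})\sum_{l:\,n_l\ge n}\epsilon_ld_l .$$
Each term is estimated from $L^q$ to $L^\infty$. ∎

**Theorem 5.2.** *Let $G_*\in\mathcal G$ be $\nu$-coercive on $E$, and let $a=b$ outside $E$. There is $\varepsilon_*>0$, and for each $M$ there is $c$, both independent of $a$ and $b$, with the following property.*

*Let $t_0<\dots<t_N\le t_0+1$ have maximal step $h$. Suppose that $\phi_n,\psi_n,f_n\in L^\infty$ and $G_n\in\mathcal G$ satisfy (2.3), with slopes $\chi_n$ at $\phi_n$ which vanish outside $E$. Suppose also that, for $0\le m,n<N$,*
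$$\|G_n-G_*\|_{\mathcal G}\le\varepsilon_*,\qquad\|f_n\|_\infty\le M,\qquad\|f_n-f_m\|_\infty+\|G_n-G_m\|_{\mathcal G}\le M|t_n-t_m| .$$
*Then*
$$\Big\|\sum_{n<N}|r_n|\Big\|_\infty\le c\,h .$$

*Proof.* Let $U$ and $c_*$ be the solution map and the constant of Proposition 4.2 for $G_*$. Choose $\varepsilon_*$ so small that every $G$ with $\|G-G_*\|_{\mathcal G}\le\varepsilon_*$ is $\nu/2$-coercive on $E$ and satisfies $c_*\|G-G_*\|_{1\to1}\le\frac12$. By Lemma 3.1, $\|\psi_n\|_\infty\le c$.

Let $\phi(t)$ be the piecewise affine interpolant of the $\phi_n$. Let $\psi(t),v(t),\chi(t),f(t),G(t)$ equal $\psi_n,v_n,\chi_n,f_n,G_n$ on $[t_n,t_{n+1})$. Put
$$\omega(t)=1_{\{a<\phi(t)<b\}}\psi(t),\qquad\eta=\omega-v,\qquad\xi(t)=G(t)\eta(t).$$
Then $\omega=\partial_t\Pi\phi$ almost everywhere, and
$$r_n=\int_{t_n}^{t_{n+1}}\eta\,dt,\qquad\|\xi(t)\|_{q'}\le c\,\|\eta(t)\|_1 .\tag{5.1}$$

Divide $T=[t_0,t_N)$ into half-open *windows* $W_1,\dots,W_k$ of equal length $H\ge h$, and let $W_0=W_{k+1}=\emptyset$. The constants in Steps 1–3 do not depend on $H$. A bar with index $j$ denotes the mean over $W_j$, and a superscript $j$ denotes the value at the left endpoint of $W_j$. With $O(H)$ understood in $L^\infty$, the assumptions give
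$$\psi(t)+G^jv(t)=f^j+O(H)\qquad\text{for }t\in W_j\cup W_{j+1}.\tag{5.2}$$

Let $S_j$ be the set of points $x\in D$ at which $\phi(\cdot,x)$ attains $a(x)$ or $b(x)$ somewhere in $W_{j-1}\cup W_j$. Since $H\ge h$, we have $\chi(t)=1_{\{a<\phi(t)<b\}}=\chi^j$ outside $S_j$ for all $t\in W_j$. In particular,
$$|\eta(t)|\le1_{S_j}|\bar\psi_j|+|\psi(t)-\bar\psi_j|\qquad\text{for }t\in W_j.\tag{5.3}$$
We estimate three functions on $D$:
$$\alpha=\sum_j1_{S_j}|\bar\psi_j|,\qquad\beta=\sum_{j<k}|\bar\psi_{j+1}-\bar\psi_j|,\qquad\sigma=\sum_j\sigma_j,\quad\text{where }\sigma_j=\frac1H\int_{W_j}|\psi-\bar\psi_j|\,dt .$$
They measure the speed at contacts with the bounds, the turning between windows, and the oscillation within windows.

*Step 1: repeated contacts require turning.* We claim that for each $\varepsilon>0$,
$$\alpha\le c_\varepsilon(1+\beta)+\varepsilon\sigma\qquad\text{a.e. on }D.\tag{5.4}$$
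Fix $x$ and an integer $L\ge5$. Let $\mathcal Z$ be the set of indices $j$ such that $\phi(\cdot,x)$ attains $a(x)$ in $W_j$. For $j\in\mathcal Z$, let $j'$ be its $L$-th successor in $\mathcal Z$, if there is one. Put
$$l=j'-j-1\ge L-1,\qquad\beta_j=\sum_{j\le i<j'}|\bar\psi_{i+1}-\bar\psi_i| .$$
The integral of $\psi(\cdot,x)$ between the contacts in $W_j$ and $W_{j'}$ vanishes. Hence
$$l\big(|\bar\psi_j|-\beta_j\big)\le\Big|\sum_{j<i<j'}\bar\psi_i\Big|\le|\bar\psi_j|+\sigma_j+|\bar\psi_{j'}|+\sigma_{j'}\le2|\bar\psi_j|+\beta_j+\sigma_j+\sigma_{j'} .$$
It follows that $|\bar\psi_j|\le3\beta_j+(\sigma_j+\sigma_{j'})/(L-3)$. Each increment of $\bar\psi$ occurs in at most $L$ of the sums $\beta_j$, and at most $L$ indices have no $L$-th successor. Therefore
$$\sum_{j\in\mathcal Z}|\bar\psi_j|\le cL+3L\beta+\frac{2\sigma}{L-3}.$$
The corresponding sum over the indices $j+1\le k$, $j\in\mathcal Z$, is larger by at most $\beta$. The same argument applies to $b(x)$. Taking $L$ large proves (5.4).

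*Step 2: oscillation requires contacts.* For $t\in W_j$ let $A(t)=(I+G^j\chi(t))^{-1}$. By (5.2),
$$\psi(t)=A(t)f^j+O(H),\qquad\bar\psi_j=\bar A_jf^j+O(H).$$
Put $\tilde f=(I+G^j\chi^j)\bar\psi_j$. Then
$$A(t)\tilde f-\bar\psi_j=A(t)G^j\big(\chi^j-\chi(t)\big)\bar\psi_j ,$$
and the $L^1$ norm of the right-hand side is at most $c\|1_{S_j}\bar\psi_j\|_1$. Taking the mean over $W_j$ gives
$$\|\bar A_j(\tilde f-f^j)\|_1\le c\big(\|1_{S_j}\bar\psi_j\|_1+H\big).$$
By Lemma 3.1, $\bar A_j$ has a uniformly bounded inverse. Thus $\|\tilde f-f^j\|_1$ obeys the same bound, and so
$$\sup_{t\in W_j}\|\psi(t)-\bar\psi_j\|_1\le c\big(\|1_{S_j}\bar\psi_j\|_1+H\big).$$
Since $kH\le1$, summation gives $\|\sigma\|_1\le c(1+\|\alpha\|_1)$. We now use (5.4) with a small $\varepsilon$, and then (5.3), to obtain
$$\|\alpha\|_1+\|\sigma\|_1+\sum_j\sup_{W_j}\|\eta\|_1\le c\,(1+\|\beta\|_1).\tag{5.5}$$

*Step 3: a bound for the turning.* Let $y(t)=\phi(t)+G_*\Pi\phi(t)$, so that $\Pi\phi(t)=U(y(t))$. Its derivative is
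$$z:=\psi+G_*\omega=f+\xi+(G_*-G(t))\,\omega .$$
Consequently,
$$\bar z_{j+1}-\bar z_j=\bar\xi_{j+1}-\bar\xi_j+(G_*-G^j)(\bar\omega_{j+1}-\bar\omega_j)+O(H).$$
We apply Proposition 4.2 to the values of $y$ at the endpoints of the windows and divide by $H$. This gives
$$\sum_j\|\bar\omega_{j+1}-\bar\omega_j\|_1\le c+c_*\sum_j\|\bar z_{j+1}-\bar z_j\|_1 .$$
By the choice of $\varepsilon_*$, the terms containing $G_*-G^j$ can be absorbed on the left. Both sums are therefore at most $c\,(1+\sum_j\|\bar\xi_{j+1}-\bar\xi_j\|_1)$. Since $\psi=z-G_*\omega$, the same bound holds for $\|\beta\|_1$. Together with (5.5), we get
$$\|\alpha+\beta+\sigma\|_1+\sum_j\sup_{W_j}\|\eta\|_1\le c\Big(1+\sum_{j<k}\|\bar\xi_{j+1}-\bar\xi_j\|_1\Big).\tag{5.6}$$

*Step 4: variation of the window length.* For a single $H$, estimate (5.6) is circular, because $\xi=G\eta$. However, its right-hand side sees only the oscillation of $\xi$ at the scale $H$, and this cannot be large at every scale. Here we use the orthogonality argument familiar from quantitative differentiation, see [2].

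Let $J\ge1$ be an integer, to be fixed below independently of the partition. If $|T|<2^Jh$, the theorem follows from $|\eta|\le c$. Otherwise, choose $H_0=2^{-m}|T|\in[h,2h)$ with an integer $m\ge J$, and consider the nested windows of lengths $H_i=2^iH_0$, $0\le i\le J$. Let $P_i$ denote averaging in time over the windows of length $H_i$. With sums taken over these windows, put
$$Y_i=H_i\sum_j\sup_{W_j}\|\eta\|_1,\qquad Z_i=H_i\sum_j\|\bar\xi_{j+1}-\bar\xi_j\|_1,$$
$$Q_i=\int_T\|(P_i-P_{i+1})\xi\|_1\,dt,\qquad K=\int_T\|\eta\|_1\,dt .$$
By (5.6) and (5.1), with constants independent of $J$,
$$K\le Y_i\le c\,(H_i+Z_i),\qquad Z_i\le cK .\tag{5.7}$$
Comparing the mean over each window with the mean over its parent gives $Z_i\le2Q_i+\frac12Z_{i+1}$. Hence
$$\sum_{i<J}Z_i\le4\sum_{i<J}Q_i+Z_J .\tag{5.8}$$

Let $W$ be a window of length $H_J$, and equip $W\times D$ with the normalized product measure. The operators $P_i-P_{i+1}$ are mutually orthogonal projections in $L^2(W\times D)$, and they have norm at most $2$ in $L^1(W\times D)$. Let $s=\|\xi\|_{L^{q'}(W\times D)}$, so that $s\le c\sup_W\|\eta\|_1$. We may assume $s>0$. Splitting $\xi$ into the parts where $|\xi|\le\lambda$ and $|\xi|>\lambda$, we find
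$$\sum_{i<J}\|(P_i-P_{i+1})\xi\|_{L^1(W\times D)}\le\sqrt J\,\lambda+2J\lambda^{1-q'}s^{q'} .$$
For $\lambda=J^{1/(2q')}s$, the right-hand side equals $3J^{1-1/(2q)}s$. Multiplication by $H_J$ and summation over $W$ give
$$\sum_{i<J}Q_i\le c\,J^{1-1/(2q)}\,Y_J .$$
By (5.7), $Y_J\le c(H_J+K)$. Combining these estimates with (5.7) and (5.8), we arrive at
$$JK\le\sum_{i<J}Y_i\le c_1J^{1-1/(2q)}(H_J+K),$$
where $c_1$ does not depend on $J$. Fix $J$ with $c_1J^{-1/(2q)}\le\frac12$. Then $K\le H_J\le2^{J+1}h$, and so $Z_0\le ch$. From now on let $H=H_0$. Estimate (5.6) becomes
$$\|\alpha+\beta+\sigma\|_1\le c .\tag{5.9}$$

*Step 5: passage to $L^\infty$.* By (5.2), $\psi(t)-\bar\psi_j=-G^j(v(t)-\bar v_j)+O(H)$ on $W_j\cup W_{j+1}$. Thus, pointwise,
$$\beta+\sigma\le c+\sum_j\frac1H\int_{W_j\cup W_{j+1}}|G^j(v(t)-\bar v_j)|\,dt .$$
On the same interval, with $S_{k+1}=\emptyset$, we have
$$|v(t)-\chi^j\bar\psi_j|\le|\psi(t)-\bar\psi_j|+1_{S_j\cup S_{j+1}}|\bar\psi_j| .$$
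Taking the mean over $W_j$ bounds $|\bar v_j-\chi^j\bar\psi_j|$ as well. On $W_{j+1}$ and on $S_{j+1}$, we replace $\bar\psi_j$ by $\bar\psi_{j+1}$ at the cost of $|\bar\psi_{j+1}-\bar\psi_j|$. This yields
$$\sum_j\frac1H\int_{W_j\cup W_{j+1}}|v(t)-\bar v_j|\,dt\le c\,(\alpha+\beta+\sigma).$$
The integrals are finite sums, so Lemma 5.1 applies. Together with (5.4), it shows that the bounded function $\zeta=\alpha+\beta+\sigma$ satisfies
$$\|\zeta\|_\infty\le c\,(1+\|\zeta\|_q)\le c\big(1+\|\zeta\|_1^{1/q}\|\zeta\|_\infty^{1/q'}\big).$$
By (5.9), $\|\zeta\|_\infty\le c$. Finally, (5.1) and (5.3) give $\sum_n|r_n|\le H(\alpha+\sigma)\le ch$. ∎

## 6. Error Estimates for the Repeated Updates

We can now prove the main result.

**Theorem 6.1.** *Assume (A1)–(A3), and let $e_0=\|\phi_0-\phi[0]\|_\infty$. There are $\delta,c>0$ such that, whenever $h+e_0\le\delta$, Algorithm 1 is well defined in both variants (B) and (L), and*
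$$\max_{0\le n\le N}\Big(\|\phi_n-\phi[t_n]\|_\infty+\sum_{i=1}^3\|u_n^i-u[t_n]\|_\infty\Big)\le c\,(h+e_0).$$
*The constants do not depend on the partition or on the choice of slopes.*

*Proof.* *Localization.* For $s\in[0,1]$ let $G_*=G(s,u[s])$, and modify the bounds by setting both equal to $u[s]$ outside $E_s$. Let $\varepsilon_*$ be the number chosen for these data in the proof of Theorem 5.2. Choose $0<\delta_s<\min\{\tau,1\}$ such that $\|G(t,u)-G_*\|_{\mathcal G}\le\varepsilon_*$ whenever $|t-s|<\delta_s$ and $\|u-u[s]\|_\infty<\delta_s$. Put
$$\mathcal N_s=\{(t,\phi):|t-s|<\delta_s,\ \|\phi-\phi[s]\|_\infty<\delta_s\}.$$
On $\mathcal N_s$ the original and the modified projections agree. Every slope vanishes outside $E_s$ and is also a slope for the modified bounds.

The graph of $\phi[\cdot]$ is compact. Hence there are $\delta_1>0$ and a division of $[0,1]$ into finitely many intervals $T$ such that each tube
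$$\{(t,\phi):\operatorname{dist}(t,T)\le\delta_1,\ \|\phi-\phi[t]\|_\infty\le2\delta_1\}$$
lies in one set $\mathcal N_s$. In these tubes, step (L) is uniquely solvable by Lemma 3.1. Step (B) is uniquely solvable by Lemma 3.2, applied to the projection $\Pi'(\phi_n;\cdot)$. In both cases $\|\psi_n\|_\infty\le c$.

For $(t,\phi)$ in a tube, we have
$$\phi-\Phi(t,\Pi\phi)=(I+\tilde G\chi)(\phi-\phi[t]).$$
Here $\tilde G$ is the mean of $G(t,\cdot)$ over the segment from $u[t]$ to $\Pi\phi$, and $\chi\in[0,1]$ is a difference quotient of $\Pi$ vanishing outside $E_s$. Lemma 3.1 gives
$$\|\phi-\phi[t]\|_\infty\le c\,\|\phi-\Phi(t,\Pi\phi)\|_\infty .\tag{6.1}$$

*Induction.* Let $\delta\le\delta_1$, and suppose that $\|\phi_m-\phi[t_m]\|_\infty\le\delta_1$ for all $m<n$. If $\delta$ is small, the uniform continuity of $\phi[\cdot]$ gives $\|\phi_n-\phi[t_n]\|_\infty\le2\delta_1$.

Group the steps $m<n$ according to the interval $T$ containing $t_m$. By (A1) and the bound on $\psi_m$, Theorem 5.2 applies to each group with a fixed $M$. Hence
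$$\Big\|\sum_{m<n}|r_m|\Big\|_\infty\le ch .\tag{6.2}$$
By Taylor's formula, the residuals $\rho_m=\phi_m-\Phi(t_m,\Pi\phi_m)$ satisfy
$$\rho_{m+1}-\rho_m=h_m\psi_m-h_mf_m+G_m(h_mv_m+r_m)+O(h_m^2)=G_mr_m+O(h_m^2).\tag{6.3}$$
Lemma 5.1 and (6.2) imply $\|\rho_n\|_\infty\le c(h+e_0)$. By (6.1),
$$\|\phi_n-\phi[t_n]\|_\infty\le c\,(h+e_0),$$
with $c$ independent of $n$. For small $\delta$ this is at most $\delta_1$, which closes the induction.

*The primal updates.* The estimate for $u^3_n$ follows because $\Pi$ is nonexpansive. Furthermore,
$$u^3_{n+1}=u_n^3+h_nv_n+r_n=\Pi(u_n^3+h_nv_n+r_n).$$
For $i=1,2$ this gives $|u^i_{n+1}-u^3_{n+1}|\le|u_n^i-u_n^3|+|r_n|$ pointwise, and (6.2) completes the proof. ∎

For a fixed operator no localization is needed, and the estimate is uniform in all other data.

**Corollary 6.2.** *Let $\Phi(t,u)=(1-t)g_0+tg_1-Gu$, where $g_0,g_1\in L^\infty$ and $G\in\mathcal G$ is monotone, and let $\phi_0=\phi[0]$. Then, for every partition and both variants,*
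$$\max_n\|u_n^i-u[t_n]\|_\infty\le c\,h\,\|g_1-g_0\|_\infty,\qquad i=1,2,3.$$
*The constant depends on $G$, but not on $a$, $b$, $g_0$ or $g_1$.*

*Proof.* The case $g_0=g_1$ is trivial. The equation and the algorithm are positively homogeneous in $(a,b,g_0,g_1)$, so we may assume $\|g_1-g_0\|_\infty=1$. Theorem 5.2 applies with $E=D$, $G_n=G_*=G$ and $M=1$. Estimate (6.1) holds globally, and (6.3) holds without the term $O(h_m^2)$. The proof is completed as before. ∎

**Remark 6.3.** The advantage of $\mathcal C_3$ in $L^\infty$ is thus a property of a single step. Under repetition, $\mathcal C_1$ and $\mathcal C_2$ reach the same order, because their local errors do not pile up at any point of $D$. Our constants come from a covering argument and may be very large.

## 7. Sharpness of the Results

All examples use equal steps.

**Example 7.1** (The order is optimal). Let $D$ be one point, $G=1$, $[a,b]=[0,\infty]$, $g(t)=t-\frac12$ and $\phi_0=\phi[0]$, and let $N$ be odd. At the node $t=(1+h)/2$ we have
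$$u[t]=h/4,\qquad u^1=u^2=0,\qquad u^3=h/2 .$$
From then on all four quantities grow with slope $\frac12$. Each strategy therefore ends with the error $h/4$.

**Example 7.2** (Lipschitz stability cannot replace coercivity). Let $D=\{1,2,3,4\}$ with equal masses, $a=(0,0,0,-\infty)$, $b=\infty$, and
$$Gv=(3v_3,\,3v_1,\,3v_2,\,v_1+v_2+v_3),\qquad g(t)=-t\,(1,1,1,0).$$
The leading $3\times3$ block of $I+G$ has positive principal minors, and the fourth equation is explicit. Hence (1.1) has a unique solution for every $g$, which depends Lipschitz continuously on $g$, see [4]. Cyclic matrices of this kind were used by Ben Gharbia and Gilbert [1] to make the Newton-min method cycle.

Here $\phi[t]=g(t)$ and $u[t]=0$. Start from $\phi_0=\frac h2(1,-3,-1,0)$, so that $e_0=3h/2$. Then
$$\psi_0=(-1,2,-1,1),\qquad\phi_1=\tfrac h2(-1,1,-3,2).$$
The first three components have been shifted cyclically. By symmetry, this happens in every step, while the fourth component grows by $h$. Thus the fourth component of $u_N^i$ equals $1$ for all $N$ and $i=1,2,3$, and none of the strategies converges. Assumptions (A1) and (A2) hold, but (A3) fails at $t=0$.

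**Example 7.3** (Smoothing cannot be omitted). Fix $\lambda\in(\frac12,1)$. Let $D=\mathbb N_0\times\{+,-\}$ with masses proportional to $8^{-k}$ at $(k,\pm)$, and let $[a,b]=[0,\infty]$. Define
$$(Gv)(0,\pm)=0,\qquad(Gv)(k+1,\pm)=\mp\lambda\big(v(k,+)+v(k,-)\big),$$
$$g(t)(0,\pm)=\pm(t-\tfrac12),\qquad g(t)(k+1,\pm)=\mp\lambda^{k+1}2^{-k-2}.$$
The operator $G$ is bounded on every $L^p$, and $\|G\|_{2\to2}\le1/\sqrt2$. So $I+G$ is coercive, but $G$ is not smoothing. The solution is $\phi[t](k,\pm)=\pm z_k(t)$, where
$$z_0=t-\tfrac12,\qquad z_{k+1}=\lambda|z_k|-\lambda^{k+1}2^{-k-2}.$$
By induction, on each dyadic interval of length $2^{-k}$ the function $z_k$ is affine, has slope $\pm\lambda^k$, and vanishes at the midpoint.

Run variant (B) with $h=2^{-m}$ and $\phi_0=\phi[0]$. The components $k\le m$ form a closed system whose solution is affine on each step, so they are computed exactly. At every node $t_n<1$, the right derivative of $|z_m|$ is $-\lambda^m$. Hence
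$$\phi_N(m+1,\pm)=\pm\big(z_{m+1}(0)-\lambda^{m+1}\big),$$
whereas $z_{m+1}(1)=z_{m+1}(0)$. It follows that
$$\|u^3_N-u[1]\|_\infty\ge\tfrac12\lambda^{m+1}=\tfrac\lambda2\,h^{\log_2(1/\lambda)} .$$
The exponent tends to zero as $\lambda\to1$. Without smoothing, no positive order holds for all problems.

## 8. Applications in Optimal Control

Let $\Omega$ be a bounded Lipschitz domain in two or three dimensions with boundary $\Gamma$, and let $\gamma>0$.

**8.1. Boundary control of a linear equation.** In [9, Section 8], the functional
$$\tfrac12\|\mathcal Su-\theta\|_{L^2(\Omega)}^2+\tfrac\gamma2\|u\|_{L^2(\Gamma)}^2$$
is minimized subject to $a\le u\le b$, where $\mathcal S$ is the solution operator of an elliptic Robin problem. The operator $G=\gamma^{-1}\mathcal S^\star\mathcal S$ is self-adjoint and monotone. By [9, Lemma 8.1], $\mathcal S^\star$ maps $L^2(\Omega)$ to $L^\infty(\Gamma)$. Hence $G\in\mathcal G$ with $q=2$.

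By Corollary 6.2, $N$ equal steps along the segment from a desired state $\theta_0$ to any other desired state $\theta_1$ give
$$\|u_N^i-u[\theta_1]\|_{L^\infty(\Gamma)}\le\frac cN\,\|\theta_1-\theta_0\|_{L^2(\Omega)},\qquad i=1,2,3.$$
The constant is independent of the desired states and of the bounds.

**8.2. Distributed control of a semilinear equation.** Consider the analogous functional with a distributed control and the state equation
$$-\Delta y+d(y)=u,\qquad y\in H^1_0(\Omega),$$
where $d\in C^3(\mathbb R)$ and $d'\ge0$. Let the desired state follow a path $\theta\in C^{1,1}([0,1];L^2(\Omega))$. The control-to-state map has the derivative $\mathcal S_u=(-\Delta+d'(y))^{-1}$, see [14]. With the adjoint state $p=\mathcal S_u(y-\theta(t))$, the optimality system is (2.2) with
$$\Phi=-\gamma^{-1}p,\qquad f=\gamma^{-1}\mathcal S_u\theta'(t),\qquad G=\gamma^{-1}\mathcal S_u\big(1-d''(y)p\big)\mathcal S_u .$$
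The operators $\mathcal S_u$ are self-adjoint and uniformly bounded from $L^2$ to $L^\infty$. By the resolvent identity, they depend Lipschitz continuously on $u$ on bounded sets. Thus (A1) holds with $q=2$.

Since $\gamma(I+G)$ is the reduced Hessian, (A3) is the strong second-order sufficient condition, imposed on directions which vanish on the $\tau$-strongly active set. By Theorem 6.1, Algorithm 1 follows every $L^\infty$-continuous branch of stationary points satisfying this condition with order one in $L^\infty$.
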